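\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage{algorithm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\re}{{\rm Re}}
\newcommand{\dd}{{\mathrm d}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Optimality of the Gauss-Newton iteration count\\ for phaseless recovery by linear solves}
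\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Xu showed that a re-sampled Gauss-Newton method recovers a real $n$-dimensional signal from $m$ complex Gaussian phaseless measurements to accuracy $\epsilon$ in $O(\log\log\frac1\epsilon)$ iterations. In this paper, we prove a matching lower bound for all methods that reach the measurement matrix through adaptively chosen linear systems and leading eigenvectors. Each round may solve one system in which the matrix and its adjoint occur $p$ times, and all other computation is free and exact. For a real or complex Gaussian signal and $pK^2\log n\le cn$, the relative error after $K$ rounds is at least $(Cm/n)^{-C2^K}$ with overwhelming probability. If moreover $n$ is large, $m\ge Cn\log\log n$ and $\epsilon\le n/m$, then within this range of $p$ and $K$ the least possible number of rounds is $\log_2\big(\log\frac1\epsilon/\log\frac mn\big)$ up to an additive absolute constant, and the Gauss-Newton method attains it. Complex measurements are essential: for real ones, two rounds give exact recovery in the same model.
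\end{abstract}
\begin{IEEEkeywords}
phaseless recovery, phase retrieval, Gauss-Newton method, quadratic convergence, query complexity.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Phaseless Recovery and the Number of Iterations}
Let $\HH=\R$ or $\C$, and let $A\in\C^{m\times n}$ be a Gaussian random matrix. The {\em phaseless recovery problem} asks for a signal $z\in\HH^n$, up to a unimodular factor, given
\begin{equation}\label{eq:phase}
y_j=|(Az)_j|^2,\qquad j=1,\ldots,m.
\end{equation}
Alternating minimization \cite{NJS}, Wirtinger flow \cite{WF} and truncated Wirtinger flow \cite{TWF} reach accuracy $\epsilon$ in a number of iterations proportional to $\log\frac1\epsilon$. Gao and Xu \cite{GX} lowered this to $O(\log\log\frac1\epsilon)$ for real signals. Their algorithm computes one eigenvector of an exponentially weighted matrix and then takes Gauss-Newton steps, each on $O(n\log n)$ fresh measurements. Huang \cite{Huang} treated complex signals without re-sampling, and obtained a quadratic estimate with a small additional linear term from $O(n\log^3n)$ measurements. Huang and Wang \cite{HW} proved quadratic convergence for coded diffraction patterns. The prox-linear method of Duchi and Ruan \cite{DR} is also quadratically convergent, but each of its steps is a non-smooth convex program.

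These results leave open whether the Gauss-Newton method makes the best use of its linear solves. One could change the loss or the weights, reuse the data, keep all earlier iterates, or solve many systems at once. The order of convergence does depend on such choices: for real measurements, re-sampled alternating minimization has order exactly $3/2$ \cite{CPT}.

The lower bounds that we know do not answer this question. Celentano, Montanari and Wu \cite{CMW} bound the error of general first-order methods, including those for phase retrieval, after a fixed number of iterations as $n\to\infty$. The query bounds in \cite{SER,BHSW} count matrix-vector products. None of these models allows an exact linear solve. The state evolution in \cite{CCPV} does include regularized least squares steps, but it describes a given iteration rather than the best possible one. For second-order oracles, Arjevani, Shamir and Shiff \cite{ASS} proved a $\log\log\frac1\epsilon$ lower bound for deterministic methods, and Yudin and Gasnikov \cite{YG} give lower bounds for methods of Gauss-Newton type. Both use specially constructed worst-case functions, so they do not apply to the random problem (\ref{eq:phase}).

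\subsection{Our contribution}
We consider methods which know $y$ and learn about $A$ in $K$ rounds. A round returns either the solution of a linear system containing $A$ and $A^*$ at most $p$ times each, or a leading eigenvector of a matrix $A^*WA+B$. Between rounds, the method may perform any computation on exact real numbers.

Our main result, Theorem \ref{th:lower}, concerns a Gaussian signal and holds for $m\ge n$ and $pK^2\log n\le cn$. It says that the output $\hat x$ of every such method satisfies
\[
\dist(\hat x,z)\,\ge\,(Cm/n)^{-C2^K}\|z\|
\]
with probability at least $1-Ce^{-cn}$. Thus the number of correct digits grows no faster than $2^K$. The bound remains true, with another constant, if $O(n)$ arbitrary bits about $(A,z)$ are given for free, which is enough to supply a good initial guess.

For $m\ge Cn\log\log n$, a routine variant of the analysis in \cite{GX} gives an upper bound of the same form with $p=1$. In the range stated in Corollary \ref{co:main}, the optimal number of rounds is therefore
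\[
\log_2\frac{\log(1/\epsilon)}{\log(m/n)}+O(1).
\]
So no method in the model saves more than a bounded number of iterations over the Gauss-Newton method, even with $cn/(K^2\log n)$ linear solves in each round.

The reason is geometric. The vector $Az$ lies on a product of circles determined by $y$. If $z$ is still at distance $\rho$ from the span of the earlier answers, then the likelihood of $(z,Az)$ is nearly flat on cells of size about $\rho$, apart from a few exact linear constraints. An accurate next answer forces $(z,Az)$ to be close to one of a small number of affine subspaces of codimension at least $n$. Since an arc of length $\rho$ bends by about $\rho^2$, this is unlikely at distances much below $\rho^2$.

Several tools in the proof are classical. We use Gaussian conditioning as in \cite{Bolt,BM}, with a determinant factor as in the Kac-Rice formula. Comparison with a reference law through truncated likelihoods is used for matrix-vector queries in \cite{SER}. We also use the Fourier approach to small ball probabilities (see \cite{RV}) and Warren's bound on sign patterns \cite{Warren,PR}.

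\subsection{Notations}
The letters $C,c$ stand for positive absolute constants which may change from line to line; constants with a subscript are fixed. Put $N=n$ if $\HH=\R$ and $N=2n$ if $\HH=\C$. We regard $\C^m$ as an inner product space over $\HH$, so that it is $\R^{2m}$ when $\HH=\R$. Then $u^*v\in\HH$ is the inner product, $\langle u,v\rangle=\re(u^*v)$, and $A^*$ is the adjoint of the $\HH$-linear map $A:\HH^n\to\C^m$. Dimensions, ranks and determinants are taken over $\R$, and $L^\top$ is the adjoint of a real-linear map $L$. We write $P_U$ for the orthogonal projection onto $U$, $d(x,U)$ for the Euclidean distance to a set, and
\[
\dist(x,z)=\min\{\|z-ax\|: a\in\HH,\ |a|=1\}.
\]

A Gaussian vector or matrix is called {\em normalized} if its real coordinates are i.i.d.\ $\cN(0,\frac1{2n})$. The matrix $A\in\C^{m\times n}$ is normalized Gaussian; this choice of scale is only a convenience. The letter $\gamma$ always denotes a normalized Gaussian vector. On a space of dimension $q$, the density of $t\gamma$ is
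\[
\varphi_t(u)=\Big(\frac n{\pi t^2}\Big)^{q/2}\exp\big(-n\|u\|^2/t^2\big).
\]
A {\em Gaussian signal} has i.i.d.\ $\cN(0,1/N)$ real coordinates and is independent of $A$.

\subsection{Organization}
Section \ref{sec:model} defines the class of methods and shows that it contains both stages of the algorithm of \cite{GX}. Section \ref{sec:main} states the lower bound and the matching upper bound. Section \ref{sec:real} gives an example showing that the lower bound fails for real measurements. The two theorems are proved in the Appendix.

\section{Methods Based on Linear Solves}\label{sec:model}

\subsection{The query model}
Fix an integer $p\ge1$ and let $X=(\HH^n)^p\times(\C^m)^p$. For $\xi=(x_1,\ldots,x_p,r_1,\ldots,r_p)\in X$, set
\[
\xi^A:=(Ax_1,\ldots,Ax_p,A^*r_1,\ldots,A^*r_p).
\]

\begin{definition}
A {\em linear query} consists of real-linear maps $\cL_0,\cL_1$ with values in $X$ and a vector $\beta\in X$. It is admissible if the map $S(A):\xi\mapsto\cL_0\xi+\cL_1\xi^A$ is invertible. Its answer is $(\xi,\xi^A)$, where $S(A)\xi=\beta$.

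A {\em spectral query} consists of self-adjoint $\HH$-linear maps $W$ on $\C^m$ and $B$ on $\HH^n$. It is admissible if the largest eigenvalue of $M=A^*WA+B$ is simple over $\HH$. Its answer is $(\xi,\xi^A)$, where $x_1$ is a corresponding unit eigenvector with uniformly random sign or phase, $r_1=WAx_1$, and the other components of $\xi$ are zero.
\end{definition}

\begin{definition}
A {\em $(K,p,\ell)$-method} receives $y$, an independent random seed, and $\ell$ bits of advice given by an arbitrary Borel function of $(A,z)$. It makes $K$ queries in succession and outputs $\hat x\in\HH^n$. Each query, and the output, is a Borel function of everything received before it. If a query is not admissible, we set $\dist(\hat x,z)=\infty$.
\end{definition}

\subsection{Algorithms contained in the model}\label{sec:contained}
Let $W$ and $B$ be any real-linear maps. The system
\begin{equation}\label{eq:wls}
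(A^*WA+B)x=A^*t+v
\end{equation}
is a linear query with $p=1$, because it can be written as $r-WAx=-t$, $A^*r+Bx=v$.

Suppose that the current iterate $x$ and $u=Ax$ are known. The Gauss-Newton step from $x$ is (\ref{eq:wls}) with $v=0$ and
\begin{equation}\label{eq:gn}
(Ws)_j=u_j\,\re(\bar u_js_j),\qquad t_j=\tfrac12(|u_j|^2+y_j)u_j .
\end{equation}
Here $B=0$ for real signals. For complex signals, $B=\langle ix,\cdot\rangle\,ix$ selects the minimal-norm step of \cite{GX}. To use only a batch of measurements, replace $u_j$ by $0$ outside the batch. The initialization of \cite{GX} is a spectral query with diagonal $W$.

Other choices in (\ref{eq:wls}) give gradient steps, alternating minimization, iteratively reweighted least squares, and Newton or Levenberg-Marquardt steps for any smooth loss depending on $Ax$ and $y$. With larger $p$, one query can hold $p$ systems of the form (\ref{eq:wls}), and the solution of one may enter the right-hand side of the next through any prescribed linear map. In particular, one round can produce a whole Krylov basis. A new round is needed only when a nonlinear function of the answers is fed back.

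\section{Optimality of Gauss-Newton Method}\label{sec:main}

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
There are absolute constants $C_0,C,c>0$ with the following property. Let $m\ge n\ge2$, $K,p\ge1$ and $\ell\ge0$ satisfy
\begin{equation}\label{eq:range}
pK^2\log n\le cn,
\end{equation}
and set $Q:=C_0\,\frac mn\,2^{\ell/n}$. Let $z\in\HH^n$ be a Gaussian signal. Then the output of every $(K,p,\ell)$-method satisfies
\[
\dist(\hat x,z)\,\ge\,Q^{-10^4\cdot2^K}\,\|z\|
\]
with probability at least $1-Ce^{-cn}$.
\end{theorem}

\begin{remark}
Some restriction like (\ref{eq:range}) is necessary, since $A$ can be read column by column once $pK\ge n$. For $p=1$, the theorem covers up to $\sqrt{cn/\log n}$ rounds, and hence accuracies far below $e^{-n}$. We have not optimized the constant $10^4$.
\end{remark}

\begin{remark}
For $\delta\le1/2$ and $\frac12\le\|z\|\le2$, an initial guess with relative error $\delta$ can be described by $O(n\log\frac1\delta)$ bits. Such advice replaces $m/n$ by $(m/n)\delta^{-C}$ in the bound. So the obstruction is local, and it does not come from the difficulty of initialization.
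\end{remark}

\begin{remark}
Theorem \ref{th:lower} counts rounds in the model of Section \ref{sec:model}. It is not a bound on arithmetic complexity. Nor does it cover methods that treat a non-quadratic convex program in $A$ as a single step, such as that of \cite{DR}.
\end{remark}

\subsection{The matching upper bound}
Algorithm \ref{alg} is the algorithm of \cite{GX} with a different division of the measurements. We include its analysis to show that Theorem \ref{th:lower} is sharp. The ideas are those of \cite{GX,Huang,HW}.

\begin{algorithm}[H]
\caption{Gauss-Newton method with $O(\log\log n)$ batches}\label{alg}
\begin{enumerate}
\item[1:] Set $T=\lceil\log_2\log_2n\rceil+1$. From the second half of the measurements take disjoint batches $I_0,\ldots,I_T$ of size $\lceil C_2n\rceil$, where $C_2$ is a large constant.
\item[2:] Let $\bar y$ be the mean of $y_j$ over $j\le m/2$. Let $W$ be diagonal, with entries $\frac12-\exp(-y_j/\bar y)$ for $j\le m/2$ and $0$ otherwise. Let $x^{(0)}$ be a leading eigenvector of $A^*WA$ with norm $\sqrt{n\bar y}$.
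\item[3:] For $k=0,1,\ldots$, obtain $x^{(k+1)}$ from $x^{(k)}$ by the step (\ref{eq:gn}) on the batch $I_{\min\{k,T\}}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $n\ge16$, $m\ge Cn\log\log n$, and fix $z\in\HH^n\setminus\{0\}$. With probability at least $1-C(\log\log n)/n$, all queries of Algorithm \ref{alg} are admissible and
\[
\dist(x^{(k)},z)\le(n/m)^{2^k/8}\,\|z\|\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The two theorems determine the number of rounds up to an additive constant.

\begin{corollary}\label{co:main}
Let $n\ge C$, $m\ge Cn\log\log n$ and $0<\epsilon\le n/m$. Set
\[
K_\epsilon:=\log_2\frac{\log(1/\epsilon)}{\log(m/n)},
\]
and suppose that $p(K_\epsilon+1)^2\log n\le cn$. Let $K^*$ be the least $K\ge1$ for which some $(K,p,0)$-method achieves $\dist(\hat x,z)\le\epsilon\|z\|$ with probability at least $1/2$ for a Gaussian signal. Then
\[
K_\epsilon-15\,\le\,K^*\,\le\,K_\epsilon+5,
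\]
and Algorithm \ref{alg} achieves the upper bound.
\end{corollary}
\begin{IEEEproof}
The iterate $x^{(k)}$ costs $k+1$ queries, and by Theorem \ref{th:upper} it is enough to take $k=\lceil K_\epsilon+3\rceil$. Conversely, let $K<K_\epsilon-15$. Then (\ref{eq:range}) holds, and $Q\le(m/n)^2$. By Theorem \ref{th:lower}, with probability greater than $1/2$ the relative error is at least $(m/n)^{-2\cdot10^4\cdot2^K}>(m/n)^{-2^{K+15}}>\epsilon$.
\end{IEEEproof}

\section{Real Measurements}\label{sec:real}
In the convergence theorem of \cite{GX} the signal is real and the measurement vectors are complex. The following example shows that the second assumption is what makes $\log\log\frac1\epsilon$ rounds necessary. It also shows how much one exact answer can reveal. The idea of finding the signs from one exact linear relation comes from \cite{AHSS,SZB}.

\begin{example}
Let $A\in\R^{m\times n}$ be real Gaussian with $m\ge n+1$, and let $z\in\R^n\setminus\{0\}$. Then two linear queries with $p=1$ recover $\pm z$ almost surely.
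\end{example}
\begin{IEEEproof}
Let $\Sigma$ be the set of the $2^m$ vectors with entries $\pm\sqrt{y_j}$. Given $Az$, the range of $A$ is spanned by $Az$ and $n-1$ independent Gaussian vectors. Since $m\ge n+1$, it almost surely meets $\Sigma$ only in $\pm Az$.

Draw a Gaussian $t\in\R^m$ and solve $A^*Ax=A^*t$. The residual $t-Ax$ is a Gaussian vector on the orthogonal complement of the range. So almost surely $\pm Az$ are the only elements of $\Sigma$ orthogonal to it, and exhaustive search finds them. A second least squares solve gives $\pm z$.
\end{IEEEproof}

\section{Appendix}

\subsection{Proof of Theorem \ref{th:lower}}
We take $C_0$ large and the constant in (\ref{eq:range}) small, so that $Q$ and $n$ are large. The constants $C$ below do not depend on $C_0$. We often use $m\le Qn/C_0$. Set
\[
n_1=\lfloor n/30\rfloor,\qquad n_2=\lfloor n_1/8\rfloor\ge n/250 .
\]
Let $\Omega=\HH^n\times\C^m$, with points $\omega=(z,s)$. The {\em blocks} of $\Omega$ are the $N$ real coordinates of $z$ and the $m$ complex coordinates of $s$. For a set $I$ of blocks, $P_I$ and $P_{I^c}$ are the coordinate projections.

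\subsubsection{Auxiliary lemmas}

\begin{lemma}\label{le:typical}
Let $\gamma_0\in\C^m$ be independent of $(A,z)$. The following event $\cG$ has probability at least $1-Ce^{-cn}$:
\begin{enumerate}
\item[(i)] $\frac12\le\|z\|\le2$, $\|A\|\le Q/10$ and $\|\gamma_0\|\le Q/10$;
\item[(ii)] at most $n_1$ indices $j$ satisfy $|(Az)_j|\le1/(Q\sqrt n)$;
\item[(iii)] $\|P_{I^c}(-A^*r,r)\|\ge Q^{-4}\|r\|$ for all $r\in\C^m$ and all sets $I$ of at most $2n_1$ blocks.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (i) is standard \cite[Cor.~5.35]{Ver}. Given $z$ with $\|z\|\ge\frac12$, the inequalities in (ii) are independent events of probability at most $4/Q^2$. So (ii) fails with probability at most $(4em/(Q^2n_1))^{n_1}\le e^{-n_1}$.

For (iii), we may take $|I|=2n_1$, and there are at most $Q^{2n_1}$ such sets. The unit vectors of $\C^m$ supported in $I$ have a $Q^{-4}$-net of size at most $(3Q^4)^{4n_1}\le Q^{20n_1}$. A unit vector $r$ violating (iii) is within $3Q^{-4}$ of a point $r_0$ of this net. By (i), the part of $A^*r_0$ outside $I$ then has norm at most $Q^{-3}$. For fixed $r_0$, this part is a normalized Gaussian vector of dimension at least $n/2$, so the probability of this is at most $(4Q^{-3})^{n/2}\le Q^{-n}$. The union bound gives $Q^{22n_1-n}\le Q^{-n/4}$.
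\end{IEEEproof}

\begin{lemma}\label{le:poly}
Let $f$ be a real polynomial of degree at most $D$, where $D\ge1$, on a Euclidean space of dimension $q\ge2$. For every vector $a$ and every $t\ge0$,
\[
\E|f(a+t\gamma)|\le\big[Cq^{3/2}(1+\sqrt n\|a\|)(1+t)\big]^D\,\E|f(\gamma)| .
\]
\end{lemma}
\begin{IEEEproof}
Let $0\le u\le q^{-1/2}(1+\sqrt n\|a\|)^{-1}$ and $1-\frac1q\le v\le1-\frac1{2q}$. The ratio of the density of $ua+v\gamma$ to that of $\gamma$ is at most $v^{-q}\exp\big(nu^2\|a\|^2/(1-v^2)\big)\le4e^2$. Hence $\E|f(ua+v\gamma)|\le4e^2\,\E|f(\gamma)|$ on this rectangle.

For fixed $\gamma$, the function $f(ua+v\gamma)$ has degree at most $D$ in each of $u$ and $v$. Express its value at $(1,t)$ by Lagrange interpolation on an equally spaced $(D+1)\times(D+1)$ grid in the rectangle. For nodes spanning an interval of length $l$, and a point within $\Delta$ of all of them, the absolute values of the Lagrange coefficients sum to at most $(2\Delta D/l)^D/D!\le(2e\Delta/l)^D$. Applying this in both variables proves the lemma.
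\end{IEEEproof}

We use Warren's theorem in the following form \cite{Warren,PR}: $J$ real polynomials of degree at most $D$ in $q$ variables take at most $(8eDJ)^q$ sign patterns in $\{-,0,+\}^J$.

\begin{lemma}\label{le:cover}
For $\alpha$ in a subset of $\R^q$, let $\cA_\alpha=\{\omega\in\Omega:G_\alpha\omega=l_\alpha\}$. Suppose that $G_\alpha:\Omega\to\HH^n$ is real-linear and onto, and that the entries of $G_\alpha$ and $l_\alpha$ are polynomials in $\alpha$ of degree at most $3n$. For $0<\theta<1$, one can select at most $(Qn/\theta)^{Cq}$ of these subspaces with the following property. If $\|\omega\|\le Q$ and $\omega$ is within $\theta$ of some $\cA_\alpha$, then $\omega$ is within $2\theta$ of a selected one.
\end{lemma}
\begin{IEEEproof}
We have $d(\omega,\cA_\alpha)=\|\Pi_\alpha\omega-o_\alpha\|$, where
\[
\Pi_\alpha=G_\alpha^\top(G_\alpha G_\alpha^\top)^{-1}G_\alpha,\qquad o_\alpha=G_\alpha^\top(G_\alpha G_\alpha^\top)^{-1}l_\alpha .
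\]
Only parameters with $\|o_\alpha\|\le2Q$ matter. Each entry of $\Pi_\alpha$ and $o_\alpha$ is a ratio of polynomials of degree at most $12n^2$, with the positive denominator $\det(G_\alpha G_\alpha^\top)$. Compare each entry with each point of a grid of mesh $\theta/(2Q\dim\Omega)$ covering $[-2Q,2Q]$. The outcomes are the signs of at most $(Qn/\theta)^C$ polynomials. Select one parameter for each sign pattern. Two parameters with the same pattern give distance functions that differ by at most $\theta$ on $\|\omega\|\le Q$.
\end{IEEEproof}

For $b\in(0,\infty)^m$, let $\Omega_b=\{(z,s):|s_j|=b_j\text{ for all }j\}$. Given $0<h<1$, cut $\HH^n$ into cubes of side $h/\sqrt n$, and cut the range of each angle $\arg s_j$ into equal intervals of length between $h/2$ and $h$. This divides $\Omega_b$ into {\em cells of mesh $h$}. Two points of one cell satisfy
\begin{equation}\label{eq:diam}
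\|z-z'\|\le2h,\qquad\|s-s'\|\le h\|s\| .
\end{equation}

The next lemma is where the curvature of the circles enters. It says that a cell has thickness about $h^2$, even after a few linear constraints are imposed. The bound is uniform in $\tau$, which will allow these constraints to be exact.

\begin{lemma}\label{le:ball}
Let $\nu$ be the uniform probability measure on a cell of mesh $h$ in $\Omega_b$, and set $\kappa=h^2/Q^2$. Suppose that at most $n_1$ indices satisfy $b_j\le1/(Q\sqrt n)$. Let $L$ be a real-linear map from $\Omega$ to a Euclidean space $R$ with $\dim R\le n_2$, such that
\begin{equation}\label{eq:spread}
\|P_{I^c}L^\top r\|\ge Q^{-4}\|r\|\qquad\text{for all }r\in R,\ |I|\le2n_1 .
\end{equation}
Then, for every affine subspace $\cA\subset\Omega$ of codimension $N$ and all $\theta,\tau>0$,
\[
\int_{d(\omega,\cA)\le2\theta}\varphi_\tau(L\omega)\,\dd\nu\,\le\,2e^{4n}\Big(\frac{Q^2\theta}\kappa\Big)^{n_2}\Big(\frac{\sqrt n\,Q^6}\kappa\Big)^{\dim R}.
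\]
\end{lemma}
\begin{IEEEproof}
The blocks are independent under $\nu$. Call a block good unless it is an $s_j$ with $b_j\le1/(Q\sqrt n)$, and let $\psi$ be the characteristic function of a good block. Van der Corput's lemma \cite[Ch.~VIII]{Stein} gives $|\int e^{ix\cos t}\dd t|\le Cx^{-1/2}$ for $x>0$, over any interval of length at most $2\pi$. Hence, for an arc,
\[
|\psi(\chi)|^4\le1/Y,\qquad\text{where }Y:=\frac{h^4\|\chi\|^2}{CQ^2n}.
\]
The same holds for a coordinate of $z$, since there $|\psi(\chi)|\le\min\{1,2\sqrt n/(h|\chi|)\}$.

If $Y\ge16$, then $|\psi|\le\frac12$ and $|\psi|^4\le(1+Y/128)^{-1}$. If $0<Y<16$, choose an integer $l$ with $16\le4^lY<64$. Every characteristic function satisfies $1-|\psi(2\chi)|^2\le4(1-|\psi(\chi)|^2)$. So $1-|\psi(\chi)|^2\ge\frac34\cdot4^{-l}\ge Y/128$, and again $|\psi|^4\le(1+Y/128)^{-1}$. As $Q$ is large, for all $\chi$ we obtain
\[
|\psi(\chi)|\le\Big(1+\frac{\kappa^2\|\chi\|^2}{4n}\Big)^{-1/4}=\E\exp\Big(-\frac{\Gamma\kappa^2\|\chi\|^2}{4n}\Big),
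\]
where $\Gamma$ has the Gamma distribution with shape $1/4$.

Attach an independent copy of $\Gamma$ to each good block, and let $\Gamma_*$ be the $n_1$-th smallest copy. Let $I$ consist of the blocks that are not good and the $n_1$ blocks with the smallest copies. Then $|I|\le2n_1$. With $a=\kappa\sqrt{\Gamma_*}$, the characteristic function of $\nu$ satisfies
\begin{equation}\label{eq:char}
|\hat\nu(\chi)|\le\E\exp\big(-a^2\|P_{I^c}\chi\|^2/(4n)\big)=\E\,e^{i\langle\chi,\,aP_{I^c}\gamma\rangle}.
\end{equation}

Write $d(\omega,\cA)=\|\Pi\omega-o\|$, with $\Pi$ an orthogonal projection of rank $N$, and set
\[
\Psi_o(\omega)=\exp(-n\|\Pi\omega-o\|^2/\theta^2)\,\varphi_\tau(L\omega).
\]
The integral in the lemma is at most $e^{4n}\int\Psi_o\,\dd\nu$. Both factors of $\Psi_0$ are Fourier transforms of positive measures, and the shift $o$ only adds a phase. So (\ref{eq:char}) gives
\[
\int\Psi_o\,\dd\nu\le\E\,\Psi_0(aP_{I^c}\gamma).
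\]

Condition on $a$ and $I$. Since $N-4n_1-n_2\ge n_2$, there is a subspace $U$ of dimension $n_2$ in ${\rm range}\,\Pi\cap\ker P_I\cap\ker L$. Then $\|\Pi P_{I^c}\gamma\|\ge\|P_U\gamma\|$, and $P_U\gamma$ is independent of $LP_{I^c}\gamma$. By (\ref{eq:spread}), the density of $aLP_{I^c}\gamma$ is at most $(\sqrt nQ^4/a)^{\dim R}$. Since $\varphi_\tau$ has integral $1$, the conditional expectation of $\Psi_0(aP_{I^c}\gamma)$ is at most
\[
(\theta/a)^{n_2}(\sqrt nQ^4/a)^{\dim R}.
\]

Finally, $\PP(\Gamma\le x)\le2x^{1/4}$, so
\[
\PP(\Gamma_*\le x)\le\binom{N+m}{n_1}(2x^{1/4})^{n_1}\le(Q^4x)^{n_1/4}.
\]
Therefore $\E\,\Gamma_*^{-q}\le2Q^{4q}$ for $0\le q\le n_1/8$. Taking $q=(n_2+\dim R)/2$ completes the proof.
\end{IEEEproof}

\subsubsection{The smoothed oracle}
In order to work with densities, we add noise of size $\tau>0$ and remove it at the end. Fix a method with $K+1$ queries, no advice and no seed. Let $\gamma_0,\gamma_1,\ldots$ be independent of each other and of $(A,z)$. The {\em smoothed run} is defined as follows.
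\begin{itemize}
\item The method receives $y_j=|s_j|^2$, where $s=Az+\tau\gamma_0$.
\item A linear query in round $k$ is answered with $\beta+\tau\gamma_k$ in place of $\beta$. The run stops if $S(A)$ is singular.
\item For a spectral query in round $k$, consider the solutions of
\begin{equation}\label{eq:secular}
(M-\lambda I)x=\tau\gamma_k,\qquad\|x\|=1,\quad\lambda\in\R,
\end{equation}
where only the first $\HH^n$-component of $\gamma_k\in X$ is used. Almost surely this vector is orthogonal to no eigenspace of $M$. Then $\lambda$ is not an eigenvalue, and $\|\tau(M-\lambda I)^{-1}\gamma_k\|^2=1$ has at most $2n$ roots. Number them in decreasing order, and draw an independent uniform label from $\{1,\ldots,2n\}$. The solution $x$ with this label replaces the eigenvector in the answer. The run stops if there is no such solution.
\end{itemize}

Let $\cT_k$ be the record of the first $k$ answers, together with the values of $\lambda$. Every event that mentions round $k$ includes the condition that this round was completed. Let $V_k\subset\HH^n$ and $R_k\subset\C^m$ be the $\HH$-spans of all vectors $x_i$ and all vectors $r_i$ in $\cT_k$. The record determines $A$ on $V_k$ and $A^*$ on $R_k$. By (\ref{eq:range}), $\dim R_k\le2pk\le n_2$ for $k\le K$.

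For fixed $b\in(0,\infty)^m$, let $\PP_b$ be the law of $A$ and the run when the method is simply given $y_j=b_j^2$. Under $\PP_b$ there is no signal, and $A$ is normalized Gaussian. If $\pi_0$ is the density of $z$, then the true joint law of $z$, $s$, $A$ and the run is
\begin{equation}\label{eq:joint}
\pi_0(z)\,\varphi_\tau(s-Az)\,\dd z\,\dd s\,\dd\PP_{|s|},\qquad|s|:=(|s_j|)_{j\le m}.
\end{equation}
For a unit vector $w\perp V_k$, we split off one column of $A$ by writing
\begin{equation}\label{eq:split}
g=P_{R_k^\perp}Aw,\qquad\tilde A=A-gw^* .
\end{equation}

\begin{lemma}\label{le:post}
Let $w$ be a measurable function of $\cT_k$. Under $\PP_b$ and given $(\cT_k,\tilde A)$, the vector $g$ has a density $|f|\varphi_1$ on $R_k^\perp$, where $f$ is a real polynomial of degree at most $8pk$.
\end{lemma}
\begin{IEEEproof}
Let $\cN_k$ be the Gaussian law of $A$ conditioned on the recorded values of $A$ on $V_k$ and of $A^*$ on $R_k$, with these subspaces held fixed. We claim that, given $\cT_k$, the law of $A$ is proportional to $|D_1(A)\cdots D_k(A)|\,\cN_k$, where the determinants $D_i$ are defined below. We argue by induction on $k$.

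Suppose that the $k$-th query is linear. Given $A$ and $\cT_{k-1}$, the vector $\xi$ has the sub-probability density
\[
|D_k(A)|\,\varphi_\tau(S(A)\xi-\beta),\qquad D_k(A)=\det S(A).
\]
Suppose instead that it is spectral. By the area formula, $(x,\lambda)$ has the sub-probability density
\[
(2n)^{-1}|D_k(A)|\,\varphi_\tau((M-\lambda I)x)
\]
on the product of the unit sphere and $\R$. Here $D_k(A)$ is the determinant of $(x',\lambda')\mapsto(M-\lambda I)x'-\lambda'x$ on the tangent space at $(x,\lambda)$.

By Bayes' rule, observing $\xi$ or $(x,\lambda)$ multiplies the law of $A$ by this density. Next we reveal the products $Ax_i$, and then the products $A^*r_i$. Each is a linear function of $A$ whose coefficients are already known, so $\cN_{k-1}$ is replaced by $\cN_k$. The argument of $\varphi_\tau$ is determined by these products. Hence that factor is now constant, and the claim follows.

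Under $\cN_k$, the part $P_{R_k^\perp}AP_{V_k^\perp}$ is normalized Gaussian and the rest of $A$ is fixed. So under $\cN_k$ the vector $g$ is normalized Gaussian on $R_k^\perp$ and independent of $\tilde A$. Thus $f(g)$ is a multiple of $\prod_{i\le k}D_i(\tilde A+gw^*)$.

It remains to bound the degree. The difference $S(\tilde A+gw^*)-S(\tilde A)$ is linear in $g$ and has rank at most $4p$. The corresponding difference for $M$ has degree at most $2$ in $g$ and rank at most $4$. Expanding in minors shows that each $D_i$ has degree at most $\max\{4p,8\}\le8p$ in $g$.
\end{IEEEproof}

The next lemma is where the linearity of the queries limits their progress. In it, $g_0\in\C^m$ is an auxiliary Gaussian vector independent of everything else.

\begin{lemma}\label{le:round}
Use the splitting (\ref{eq:split}). There is a family $(\cA_\alpha)$ as in Lemma \ref{le:cover}, with $q\le9p(k+1)$ parameters, which is determined by $(b,\cT_k,w,\tilde A,\gamma_{k+1},g_0)$ and has the following property. Almost surely, if $w^*z\ne0$ and round $k+1$ is completed, then for some $\alpha$,
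\[
d\big((z,Az),\cA_\alpha\big)\le(1+\|\tilde A\|)\,d(z,V_{k+1}).
\]
\end{lemma}
\begin{IEEEproof}
For both kinds of query, the new answer solves an invertible system
\[
S(A,\lambda)\xi=\cL_0(\lambda)\xi+\cL_1\xi^A=\beta'.
\]
Here $\cL_0(\cdot)$, $\cL_1$ and $\beta'$ are determined by $(b,\cT_k,\gamma_{k+1})$, and $\cL_0(\lambda)-\cL_0(0)$ is $\lambda$ times a map of rank at most $N$. For a linear query $\lambda$ does not occur. For a spectral query the equations are $A^*r_1+(B-\lambda I)x_1=\tau\gamma_{k+1}$, $r_1=WAx_1$, and $x_i=0$, $r_i=0$ for $i>1$. This system is invertible because $\lambda$ is not an eigenvalue of $M$.

The polynomial $g'\mapsto\det S(\tilde A+g'w^*,\lambda)$ does not vanish at $g$. So, with $A'=\tilde A+g_0w^*$, we almost surely have $\Delta(\lambda):=\det S(A',\lambda)\ne0$. Put $v=Az-\tilde Az=(w^*z)g$. Since $A-A'=(g-g_0)w^*$ and $g$ is a multiple of $v$, there are scalars $a_i,a_i',a_i''\in\HH$ such that
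\[
\xi^A-\xi^{A'}=\big((a_iv+a_i'g_0)_{i\le p},\ (a_i''w)_{i\le p}\big).
\]
It follows that
\begin{equation}\label{eq:affine}
\xi=S(A',\lambda)^{-1}\Big[\beta'-\cL_1\big((a_iv+a_i'g_0)_{i\le p},(a_i''w)_{i\le p}\big)\Big].
\end{equation}

Let $\alpha$ consist of $\lambda$, these $3p$ scalars, and the $p(k+1)$ coefficients of a linear combination of the old and the new vectors $x_i$. This makes at most $9p(k+1)$ real parameters. For any $\alpha$ with $\Delta(\lambda)\ne0$, substituting (\ref{eq:affine}) into the linear combination defines a real-affine map $v\mapsto F_\alpha(v)$ from $\C^m$ to $\HH^n$. The coefficients of $\Delta(\lambda)F_\alpha$ are polynomials in $\alpha$ of degree at most $N+2\le3n$. Set
\[
\cA_\alpha=\big\{(z',s'):\ \Delta(\lambda)\big(z'-F_\alpha(s'-\tilde Az')\big)=0\big\}.
\]
The linear part of this equation sends $(z',\tilde Az')$ to $\Delta(\lambda)z'$, so it is onto.

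By (\ref{eq:affine}), there is an $\alpha$ for which $F_\alpha(Az-\tilde Az)=P_{V_{k+1}}z$. Let $z^\perp=z-P_{V_{k+1}}z$. Then $(z-z^\perp,\,Az-\tilde Az^\perp)$ belongs to $\cA_\alpha$, which proves the bound.
\end{IEEEproof}

We can now show that one round does little more than square the distance from $z$ to the span of the answers. Let $\cG_\tau$ be the event $\cG$ with $s_j$ in place of $(Az)_j$ in (ii).

\begin{prop}\label{pr:step}
There is an absolute constant $C_1$ with the following property. Let $0\le k\le K$, $0<\rho\le1/Q$, $0<\theta\le\rho^2$ and $0<\tau\le\theta/Q^5$. In the smoothed run, the event
\begin{equation}\label{eq:event}
\cG_\tau\cap\{d(z,V_k)\ge\rho\}\cap\{d(z,V_{k+1})<\theta/Q\}
\end{equation}
has probability at most $e^n\eta$, where
\[
\eta:=e^{7n}\Big(\frac{Qn}\theta\Big)^{C_1p(k+1)}\Big(\frac{Q^{14}\theta}{\rho^2}\Big)^{n_2}.
\]
\end{prop}
\begin{IEEEproof}
Put $\sigma=\rho/Q^3$ and $h=\sigma/Q^2$. Then $\tau\le h$, and $\kappa=\rho^2/Q^{12}$ in Lemma \ref{le:ball}. Fix $b$ and a cell of mesh $h$ in $\Omega_b$, with center $\omega_c=(z_c,s_c)$ and uniform measure $\nu$. When $z_c\notin V_k$, let $w$ be the unit vector in the direction of $P_{V_k^\perp}z_c$, and split $A$ as in (\ref{eq:split}). Set $\Theta=(\cT_k,\tilde A,\gamma_{k+1},g_0)$. For $\omega=(z,s)$ and $t>0$, define
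\[
L\omega=P_{R_k}(s-\tilde Az),\qquad u(\omega)=P_{R_k^\perp}(s-\tilde Az),\qquad\zeta_t(\omega)=(|w^*z|^2+t^2)^{1/2}.
\]

{\em Step 1: a bad set determined by $\Theta$.}
Suppose that (\ref{eq:event}) occurs and that $\omega=(z,s)$ lies in the cell. By (\ref{eq:diam}), $d(z_c,V_k)\ge\rho-2h$. So $w$ is defined and $|w^*z|\ge\rho-4h\ge\rho/2$. Also $\|\tilde A\|\le Q/5$. Since $g\perp R_k$, we have $L^\top r=(-A^*r,r)$ for $r\in R_k$. Hence $b$ and $L$ satisfy the hypotheses of Lemma \ref{le:ball}. From $s-\tilde Az=(w^*z)g+\tau\gamma_0$ and Lemma \ref{le:round}, we obtain almost surely
\begin{equation}\label{eq:bad}
\begin{gathered}
\tfrac12\le\|z\|\le2,\qquad\|\omega\|\le Q,\qquad|w^*z|\ge\rho/2,\qquad\|L\omega\|\le Q\tau,\\
\|u(\omega)\|\le\tfrac Q5\,\zeta_\tau(\omega),\qquad d(\omega,\cA_\alpha)\le\theta\ \text{ for some }\alpha .
\end{gathered}
\end{equation}
Let $\cB$ be the set of points of the cell which satisfy (\ref{eq:bad}). We take $\cB$ to be empty if $w$ is undefined, if $\|\tilde A\|>Q/5$, or if $b$ and $L$ violate the hypotheses of Lemma \ref{le:ball}. For the fixed $b$ and cell, $\cB$ depends only on $\Theta$. It is enough to bound the probability that $\omega$ belongs to the set $\cB$ of its own cell.

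{\em Step 2: comparison of likelihoods.}
Let $\Lambda_t(\omega)=\E_b[\varphi_t(s-Az)\,|\,\Theta]$. Under $\PP_b$, the pair $(\gamma_{k+1},g_0)$ is independent of $(A,\cT_k)$, so Lemma \ref{le:post} gives the law of $g$ given $\Theta$. Completing the square in $g$, we find
\begin{equation}\label{eq:lik}
\Lambda_t(\omega)=\varphi_t(L\omega)\,\varphi_{\zeta_t}(u)\,\E\Big|f\Big(a+\frac t{\zeta_t}\gamma\Big)\Big|,\qquad a=\frac{\overline{w^*z}}{\zeta_t^2}\,u,
\end{equation}
where $u=u(\omega)$, $\zeta_t=\zeta_t(\omega)$ and $\E|f(\gamma)|=1$. Note that $\|a\|\le\|u\|/\zeta_t$.

Let $\omega\in\cB$. We compare $\Lambda_\tau(\omega)$ with $\Lambda_\sigma(\omega_c)$, one factor at a time. Write $\zeta=\zeta_\tau(\omega)$, $\zeta_c=\zeta_\sigma(\omega_c)$ and $u_c=u(\omega_c)$. By (\ref{eq:diam}), the vector $s-\tilde Az$ varies by at most $2Qh=2\sigma/Q$ over the cell. Hence $\|L\omega_c\|\le\sigma$, and so
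\[
\varphi_\sigma(L\omega_c)\ge e^{-n}.
\]
Next, $|\zeta-\zeta_c|\le2\sigma$ and $\zeta\ge\rho/2$. Therefore $|\zeta_c/\zeta-1|\le CQ^{-3}$ and $\|u/\zeta-u_c/\zeta_c\|\le CQ^{-2}$. Since $\|u/\zeta\|\le Q/5$ and $\dim R_k^\perp\le2m\le Qn$, it follows that
\[
\varphi_\zeta(u)\le e^n\varphi_{\zeta_c}(u_c).
\]
At both points $\|a\|\le Q$. By Lemma \ref{le:poly}, the last factor in (\ref{eq:lik}) is at most $(Qn)^{Cp(k+1)}$ for $\Lambda_\tau(\omega)$. For $\Lambda_\sigma(\omega_c)$, apply the same lemma to $\tilde f(v)=f(a+\sigma v/\zeta_c)$. As $\zeta_c\le3$, this gives
\[
1=\E\Big|\tilde f\Big(-\frac{\zeta_c}\sigma a+\frac{\zeta_c}\sigma\gamma\Big)\Big|\le(Qn/\sigma)^{Cp(k+1)}\,\E|\tilde f(\gamma)| .
\]
Altogether,
\[
\Lambda_\tau(\omega)\le e^{2n}(Qn/\theta)^{Cp(k+1)}\,\varphi_\tau(L\omega)\,\Lambda_\sigma(\omega_c)\qquad\text{for }\omega\in\cB .
\]
By Lemma \ref{le:cover}, the set $\cB$ is covered by the $2\theta$-neighborhoods of at most $(Qn/\theta)^{Cp(k+1)}$ affine subspaces of codimension $N$. Apply Lemma \ref{le:ball} to each of them, with $\dim R_k\le2pk$. For a suitable $C_1$ we get
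\begin{equation}\label{eq:cell}
\int_\cB\Lambda_\tau\,\dd\nu\le\eta\,\Lambda_\sigma(\omega_c).
\end{equation}

{\em Step 3: summation over the cells.}
Under $\PP_b$ the matrix $A$ is normalized Gaussian. Taking expectations in (\ref{eq:cell}) therefore gives
\[
\E_b\int_\cB\varphi_\tau(s-Az)\,\dd\nu\,\le\,\eta\,\E_b\,\varphi_\sigma(s_c-Az_c)=\eta\,\varphi_{t_c}(s_c),\qquad t_c=(\|z_c\|^2+\sigma^2)^{1/2}.
\]
The true density of $\omega$ is $\pi(\omega)=\pi_0(z)\varphi_t(s)$ with $t=(\|z\|^2+\tau^2)^{1/2}$. Only cells containing a point with $\frac12\le\|z\|\le2$ and $\|s\|\le Q$ contribute. On such a cell $\|s\|$ is constant, $t,t_c\in[\frac13,3]$ and $|t-t_c|\le2\sigma$. Since $C(n+m+nQ^2)\sigma\le n$, we have $(\sup\pi_0)\,\varphi_{t_c}(s_c)\le e^n\inf\pi$, where the supremum and infimum are over the cell. Thus every cell satisfies
\[
\E_b\int_\cB\pi_0(z)\varphi_\tau(s-Az)\,\dd\nu\,\le\,e^n\eta\int\pi\,\dd\nu .
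\]
Multiply by the volume of the cell in the variables $(z,\arg s_1,\ldots,\arg s_m)$, sum over the cells, and integrate against $\prod_jb_j\,\dd b_j$. By (\ref{eq:joint}) and Step 1, the left side bounds the probability of (\ref{eq:event}). The right side becomes $e^n\eta$.
\end{IEEEproof}

\subsubsection{Conclusion of the proof}

\begin{IEEEproof}[\bf Proof of Theorem \ref{th:lower}]
We first iterate Proposition \ref{pr:step}. Put $\delta_k=C_1p(k+1)/n_2$. By (\ref{eq:range}) and the choice of $C_0$,
\[
\sum_{k=0}^K\delta_k\le\frac12,\qquad e^{8n}(Qn)^{C_1p(K+1)}\le Q^{2n},\qquad(K+1)(2n)^K\le Q^n .
\]
Define
\[
\rho_0=1/Q,\qquad\theta_k=(Q^{-1500}\rho_k^2)^{1+2\delta_k},\qquad\rho_{k+1}=\theta_k/Q .
\]
Since $(1+2\delta_k)(1-\delta_k)\ge1$, the bound of Proposition \ref{pr:step} for $(\rho_k,\theta_k)$ is at most
\[
Q^{2n}\big(Q^{14}\theta_k^{1-\delta_k}/\rho_k^2\big)^{n_2}\le Q^{2n-1486n_2}\le Q^{-3n}.
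\]
On $\cG_\tau$ we have $d(z,V_0)=\|z\|\ge\rho_0$. So, for all small $\tau$, every smoothed run satisfies
\begin{equation}\label{eq:smooth}
\PP\big(\cG_\tau,\ d(z,V_{K+1})<\rho_{K+1}\big)\le(K+1)Q^{-3n}.
\end{equation}
Write $\rho_k=Q^{-\mu_k}$. Then $\mu_0=1$ and $\mu_{k+1}+1501\le2(1+2\delta_k)(\mu_k+1501)$. Hence
\begin{equation}\label{eq:mu}
\mu_{K+1}\le1502\cdot e\cdot2^{K+1}\le9000\cdot2^K .
\end{equation}

We now remove the noise. Take a $(K,p,\ell)$-method and condition on its seed. Fix a string of $\ell$ bits, and feed this string to the method in place of the advice. Append a last linear query whose equations are $x_1=\hat x$, with all other unknowns equal to zero. We call the resulting run, with the oracle of Section \ref{sec:model}, the exact run. In it, we realize the random eigenvector of round $k$ as $-\Pi\gamma_k/\|\Pi\gamma_k\|$, where $\Pi$ projects onto the leading eigenspace. Let $\mathcal S$ be the event that $\cG$ holds, all queries are admissible, and $\dist(\hat x,z)<\rho_{K+1}$.

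Each query is a Borel map between Euclidean spaces, if we record its kind by the sign of one coordinate equal to $\pm1$. Let $\delta>0$. By the theorems of Lusin and Tietze, there are continuous maps which agree with these $K+1$ maps along the exact run, except on an event of probability at most $\delta$. Consider the smoothed run of the method given by the continuous maps, conditioned on all labels being $1$. The labels are independent of everything else, and this condition has probability at least $(2n)^{-K}$.

On $\mathcal S$, outside the exceptional event, the smoothed run converges almost surely to the exact run as $\tau\to0$. This follows by induction over the rounds. For an admissible linear query, the solution is continuous in the coefficients. For a spectral query, the largest root of (\ref{eq:secular}) exceeds the largest eigenvalue. So the component of $x$ in the leading eigenspace is a negative multiple of the projection of $\gamma_k$. The remaining component is $O(\tau)$, because the spectral gap tends to a positive limit.

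Consequently, for these outcomes, $\cG_\tau$ and $d(z,V_{K+1})<\rho_{K+1}$ hold for all small $\tau$. Fatou's lemma and (\ref{eq:smooth}) give
\[
\PP(\mathcal S)\le\delta+(2n)^K(K+1)Q^{-3n}\le\delta+Q^{-2n}.
\]
Let $\delta\to0$ and sum over the $2^\ell\le Q^n$ strings. By Lemma \ref{le:typical}, the original method satisfies $\cG$ and $\dist(\hat x,z)\ge\rho_{K+1}$ with probability at least $1-Ce^{-cn}-Q^{-n}$. Since $\|z\|\le2$ on $\cG$, the theorem follows from (\ref{eq:mu}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:upper}}
We may assume that $\|z\|=1$. Let $A'$ be the matrix of one batch, and define the real-linear map
\[
J_xv=\Big(\re\big(\overline{(A'x)_j}\,(A'v)_j\big)\Big)_j .
\]
Let $U_x=\R^n$ if $\HH=\R$, and $U_x=\{v:\langle ix,v\rangle=0\}$ if $\HH=\C$. Denote by $\sigma(x)$ the smallest singular value of $J_x$ on $U_x$.

\begin{lemma}\label{le:sigma}
For fixed $x\ne0$, we have $\sigma(x)\ge c\|x\|/\sqrt n$ and $\|A'\|\le C$ with probability at least $1-Ce^{-cn}$.
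\end{lemma}
\begin{IEEEproof}
The bound on $\|A'\|$ is standard. Let $\|x\|=1$ and $u=A'x$. Write $v\in U_x$ as $tx+v'$ with $t\in\R$ and $x^*v'=0$. Then
\[
(J_xv)_j=|u_j|\big(t|u_j|+\langle g_j,v'\rangle\big),
\]
where the $g_j$ are independent normalized Gaussian vectors on $(\HH x)^\perp$, independent of $u$. With the stated probability, at least a quarter of the indices satisfy $|u_j|^2\ge1/n$. Let $a$ be the vector of these $|u_j|$, and let $G$ have the corresponding rows $g_j$.

If $C_2$ is large, then $\|a\|\ge1$. By \cite[Cor.~5.35]{Ver}, with the stated probability we also have $\|G\|\le C$ and $\|P_{a^\perp}Gv'\|\ge\|v'\|$ for all $v'$. Hence $\|v'\|\le\|ta+Gv'\|$ and $|t|\le C\|ta+Gv'\|$. Since $\|J_xv\|\ge\|ta+Gv'\|/\sqrt n$, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem \ref{th:upper}]
Write $e_k=\dist(x^{(k)},z)$. For the initialization we follow the proof of \cite[Thm.~II.1]{GX} and keep track of the rate. Let $Y=\frac n{\lfloor m/2\rfloor}A^*WA$, and let $Y_1$ be the same matrix with $1/n$ in place of $\bar y$. Then $\E Y_1=zz^*/4$. The sub-Gaussian covariance estimate \cite[Thm.~5.39 and Rem.~5.40]{Ver} shows that, with probability at least $1-Ce^{-cn}$,
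\[
\|Y_1-\E Y_1\|+|n\bar y-1|\le C\sqrt{n/m},\qquad\|A\|^2\le Cm/n .
\]
Since $|e^{-t/a}-e^{-t/b}|\le|a-b|/\min\{a,b\}$ for $t\ge0$, we also have $\|Y-Y_1\|\le C\sqrt{n/m}$. By the Weyl and Davis-Kahan theorems, the largest eigenvalue of $Y$ is simple and $e_0\le C\sqrt{n/m}$.

Now consider one step from $x$ to $x^+$, and suppose that $\sigma(x)>0$. Then the query is admissible. Choose the sign or phase of $z$ so that $\|x-z\|=\dist(x,z)$; this gives $z\in U_x$. The point $x^+$ minimizes $\|2J_xv-|A'x|^2-y\|$ over $v\in U_x$, where squares are taken entrywise and $y$ is restricted to the batch. Moreover, $|A'x|^2+y-2J_xz=|A'(x-z)|^2$. Hence
\begin{equation}\label{eq:onestep}
\|x^+-z\|\le\frac{\big\|\,|A'(x-z)|^2\big\|}{2\sigma(x)} .
\end{equation}

For $k<T$, the batch is independent of $x^{(k)}$. By Chebyshev's inequality, the numerator in (\ref{eq:onestep}) is at most $Ce_k^2/\sqrt n$ with probability at least $1-C/n$. Together with Lemma \ref{le:sigma}, this gives $e_{k+1}\le C_3e_k^2$ whenever $e_k\le\frac12$, with $C_3\ge1$. Set $q=(n/m)^{1/4}$. As $m/n$ is large, $C_3e_0\le q\le\frac12$. So, with probability at least $1-CT/n$,
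\[
e_k\le q^{2^k}\qquad\text{for }0\le k\le T .
\]

For the last batch, apply Lemma \ref{le:sigma} at $z$. The number $\sigma(x)$ is the $n$-th singular value of $J_x$ if $\HH=\R$. It is the $(2n-1)$-th if $\HH=\C$, because $J_x(ix)=0$. It does not depend on the phase of $x$. For every $x$,
\[
\|J_x-J_z\|\le\|A'\|^2\|x-z\|,\qquad\big\|\,|A'(x-z)|^2\big\|\le\|A'\|^2\|x-z\|^2 .
\]
By Weyl's inequality and (\ref{eq:onestep}), there is therefore a constant $C_4\ge1$ such that, for $k\ge T$,
\[
C_4\sqrt n\,e_k\le1\quad\Longrightarrow\quad C_4\sqrt n\,e_{k+1}\le(C_4\sqrt n\,e_k)^2 .
\]
Since $2^{T-1}\ge\log_2n$ and $q$ is small, $C_4\sqrt n\,e_T\le q^{2^{T-1}}$. By induction, $e_k\le q^{2^{k-1}}=(n/m)^{2^k/8}$ for all $k\ge T$. This completes the proof.
\end{IEEEproof}

\end{document}
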